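# Exactness of piecewise αBB underestimators for univariate $\mathcal C^2$ functions: a short proof and a sharp condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Gounaris and Floudas stated that, for a univariate $\mathcal C^2$ function on a compact interval, convexifying the piecewise αBB underestimator gives the convex envelope at some finite level of partitioning. Their argument takes the function to have finitely many convex and concave segments, and the α parameters to be bounded and to vanish on subdomains of convexity. Under these assumptions we give a short, self-contained proof, which shows that every sufficiently fine partition is exact. The proof consists of one minimization and one passage to the limit. For such parameters we also decide the question for every $\mathcal C^2$ function: a finite level is exact if and only if the function is convex near each point whose tangent line underestimates it globally. This condition can fail for a $\mathcal C^\infty$ function, so the statement is false without a restriction on the function.

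**Keywords** Global optimization · Convex underestimation · αBB · Convex envelopes · Contact set

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex underestimators, and the best of these is the convex envelope. For a general $\mathcal C^2$ function, the αBB method (Maranas and Floudas 1994; Androulakis et al. 1995) builds an underestimator by subtracting a quadratic. In one variable it reads

$$L(x)=f(x)-\alpha\,(x-x^L)(x^U-x). \tag{1}$$

Its largest distance from $f$ is $\alpha(x^U-x^L)^2/4$ (Maranas and Floudas 1994), which suggests applying it on small subdomains. Meyer and Floudas (2005) did so and joined the pieces by adding linear terms. Gounaris and Floudas (2008) instead took the convex envelope of the piecewise function. Their main result (Theorem 1 of that paper) asserts that a finite uniform partition then recovers the convex envelope of $f$ exactly.

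Their proof rests on five lemmas, whose own proofs are deferred to a website. It places a grid point at each member of a finite list of points where $f$ switches between convexity and strict concavity. It then refines each concave part separately and passes to a common refinement. The first step needs an arithmetic assumption on the switching points, and other points are treated only by approximation.

Among later works, Kazazakis and Adjiman (2018) studied when an αBB underestimator can give exact bounds. Zhu et al. (2022) used piecewise αBB relaxations to approximate sets of global minimizers, and Li et al. (2026) computed envelopes of univariate polynomials directly from their bitangents. We know of no other proof of the theorem of Gounaris and Floudas, and of no earlier correction to it.

The proof given here does not align the grid, estimate $f$ on its concave parts, or describe the shape of the envelope. If the relaxation is inexact, then some piece with $\alpha>0$ has a tangent that lies below all of $f$. Under refinement, a subsequence of these lines converges to a tangent of $f$ that lies below $f$. If $f$ is convex near the limiting point, the pieces there have $\alpha=0$, which is a contradiction. The device of translating a line until it touches a graph is classical. Both it and the contact set used below are familiar from the Aleksandrov maximum principle (Gilbarg and Trudinger 2001, Sect. 9.1), although no result of that theory is needed.

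With the original assumptions on the parameters, stated in Sect. 2, we prove the theorem for all functions with finitely many convex and concave segments, wherever the switching points lie. Read as a claim about all $\mathcal C^2$ functions, the theorem is false. We give a counterexample and determine exactly the functions for which it holds. The second theorem of Gounaris and Floudas, on a piecewise linear variant of the underestimator, is not considered here.

## 2 Theoretical results

Let $f$ be $\mathcal C^2$ on $D=[x^L,x^U]$, where $x^L<x^U$. Derivatives at the endpoints are one-sided, and neighborhoods are relative to $D$. Let $\phi$ be the convex envelope of $f$, that is, its largest convex underestimator on $D$.

### 2.1 The underestimator

For a partitioning level $N$, put $h=(x^U-x^L)/N$, $x^i=x^L+ih$ and $D_i=[x^{i-1},x^i]$. Given a valid lower bound $\underline{f''}_{(D_i)}$ for $f''$ on each $D_i$, define

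$$P_N(x)=f(x)-\alpha^i(x-x^{i-1})(x^i-x)\quad (x\in D_i),\qquad \alpha^i=\max\left\{0,-\tfrac12\underline{f''}_{(D_i)}\right\}. \tag{2}$$

The function $P_N$ is continuous, satisfies $P_N\le f$, and equals $f$ at the grid points. The underestimator $U_N$ of Gounaris and Floudas is the convex envelope of $P_N$. Their algorithms for computing it play no part in what follows.

We use two assumptions on the parameters.

**(A1)** There is a constant $A$ such that $\alpha^i\le A$ for all $i$ and $N$.

**(A2)** If $f''\ge0$ throughout $D_i$, then $\alpha^i=0$.

Both hold when $\underline{f''}_{(D_i)}=\min_{D_i}f''$, and both are present in the original argument. There, (A1) follows from the monotonicity of α under inclusion, and (A2) is invoked in the proof of the theorem. By (2) and (A1), at every interior point of a subdomain,

$$|P_N-f|\le Ah^2/4,\qquad |P_N'-f'|\le Ah. \tag{3}$$

### 2.2 The contact set

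Write $t_c(y)=f(c)+f'(c)(y-c)$ for the tangent at $c$, and let

$$S=\{c\in D:\ t_c(y)\le f(y)\ \text{ for all } y\in D\}. \tag{4}$$

Exactness turns out to depend on the following condition.

**(C)** Every point of $S$ has a neighborhood on which $f''\ge0$.

## 3 Tightness of the underestimator

We first check that (C) holds in the setting of the original proof.

**Lemma 1** *If $D$ is a finite union of nondegenerate closed intervals, on each of which $f$ is convex or concave, then (C) holds.*

*Proof* Let $c\in S$. If $f$ is concave on one of the intervals containing $c$, then $f\le t_c\le f$ on that interval, so $f$ is affine there. Hence $f''\ge0$ on all the intervals containing $c$, and together they cover a neighborhood of $c$. □

**Theorem 1** *Assume (A1) and (A2). If (C) holds, and in particular if $f$ has finitely many convex and concave segments, then $U_N=\phi$ for all sufficiently large $N$.*

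*Proof* Suppose that $U_N\ne\phi$ for infinitely many $N$, and consider such an $N$. Since $P_N\le f$, the inequality $\phi\le P_N$ would give $U_N=\phi$. So $P_N(z)<\phi(z)$ for some $z$, which is interior to $D$ because $P_N=f$ at the endpoints. Let $\ell$ be a supporting line of $\phi$ at $z$, and let $x_N$ minimize $P_N-\ell$ over $D$. The minimum is negative, so

$$P_N(x_N)<\ell(x_N)\le f(x_N).$$

By (2), $x_N$ therefore lies in the interior of a subdomain whose parameter is positive. At this interior minimum, $P_N'(x_N)$ equals the slope of $\ell$. Consequently

$$P_N(x_N)+P_N'(x_N)(y-x_N)<\ell(y)\le f(y)\qquad\text{for all } y\in D. \tag{5}$$

Now let $N\to\infty$ along a subsequence for which $x_N$ converges, say to $c\in D$. By (3), the left side of (5) tends to $t_c(y)$, so $c\in S$. By (C), $f''\ge0$ on a neighborhood of $c$. For large $N$ in the subsequence, the subdomain of $x_N$ lies in this neighborhood, so its parameter is zero by (A2). This is a contradiction. □

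This completes the proof of the theorem of Gounaris and Floudas in its original setting. The setting includes every polynomial and every function that is real analytic on an open interval containing $D$, because then $f''$ either vanishes identically or has finitely many zeros in $D$.

The next result shows that (C) cannot be weakened.

**Theorem 2** *Let $f$ be any $\mathcal C^2$ function on $D$, and let the lower bounds in (2) be any valid ones.*

*(a) If a subdomain with a positive parameter contains a point of $S$, then $U_N\ne\phi$.*

*(b) If (C) fails, then $U_N\ne\phi$ for every $N$.*

*Under (A1) and (A2), therefore, the following are equivalent: (C) holds; $U_N=\phi$ for some $N$; $U_N=\phi$ for all sufficiently large $N$.*

*Proof* (a) Let $c\in S\cap D_i$ with $\alpha^i>0$, and suppose that $U_N=\phi$. Then $t_c\le\phi=U_N\le P_N$, so

$$\alpha^i(x-x^{i-1})(x^i-x)\le f(x)-t_c(x)\qquad\text{for all } x\in D_i. \tag{6}$$

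If $c$ is interior to $D_i$, then (6) fails at $x=c$. If $c$ is an endpoint of $D_i$, divide (6) by $|x-c|$ and let $x\to c$. This gives $\alpha^ih\le0$, which is also impossible.

(b) Choose $c\in S$ such that $f''$ takes a negative value in every neighborhood of $c$. For any $N$, the subdomains containing $c$ cover a neighborhood of $c$, so $f''$ takes a negative value in one of them. That subdomain has a positive parameter, and (a) applies.

The equivalence follows from (b) and Theorem 1. □

Neither theorem depends on equal spacing. Theorem 2(a) and (b) hold for arbitrary finite partitions, with $h$ in the proof read as the length of $D_i$. The proof of Theorem 1 applies to any sequence of partitions whose largest subdomain length $h$ tends to zero.

Bounds obtained by interval arithmetic may violate (A2). The same proof covers them when $f''$ is strictly positive on $S$.

**Corollary 1** *Assume (A1), and suppose that*

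$$\varepsilon_N=\max_i\left(\min_{D_i}f''-\underline{f''}_{(D_i)}\right)\to0\quad\text{as } N\to\infty.$$

*If $f''>0$ on $S$, then $U_N=\phi$ for all sufficiently large $N$.*

*Proof* The proof of Theorem 1 reaches the point $c\in S$ without using (A2) or (C). For large $N$ in the subsequence, $f''\ge f''(c)/2$ on the subdomain of $x_N$. The lower bound on that subdomain is then at least $f''(c)/2-\varepsilon_N$, which is eventually positive. So its parameter is zero, and we have the same contradiction. □

## 4 Illustrative examples

*Inflection points that lie on no uniform grid.* Let $f(x)=x^4-2x^2$ on $[-2,2]$, with exact lower bounds, so that $A=2$. The inflection points $\pm1/\sqrt3$ are never grid points, yet Theorem 1 applies.

Here the conclusion can also be checked directly. The envelope equals $-1$ on $[-1,1]$ and $f$ elsewhere. For $N\ge16$, every subdomain with a positive parameter lies in $|x|<1/\sqrt3+1/4<5/6$. On that range,

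$$f-\phi=(1-x^2)^2>(11/36)^2>1/32\ge Ah^2/4.$$

Hence $\phi\le P_N$ on $D$, and $U_N=\phi$ for every $N\ge16$.

*A smooth function for which no partition is exact.* On $[0,1]$, let

$$f(x)=e^{-1/x}\sin^2(1/x)\quad(x>0),\qquad f(0)=0. \tag{7}$$

This function is $\mathcal C^\infty$ and nonnegative, with minimum $0$. It vanishes at the points $1/(k\pi)$, $k=1,2,\dots$, and is positive between them, so it is not convex on any interval $[0,\delta]$.

The first subdomain of any finite partition therefore has a positive parameter, whichever valid bound is used. Its interior contains a zero of $f$, and $P_N$ is negative there. Thus

$$\min_D U_N<0=\min_D\phi\qquad\text{for every } N.$$

This disproves the unrestricted statement. Even the lower bound on the global minimum is never exact.

*Overestimation in the bounds.* Let $f(x)=(x-1)^4$ on $[0,2]$. Since $f$ is convex, $S=D$ and (C) holds. Termwise interval evaluation of $f''=12(x^2-2x+1)$ on a subdomain $[u,u+h]$ gives the lower bound

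$$12\left(u^2-2(u+h)+1\right)=12\left((1-u)^2-2h\right).$$

These bounds satisfy (A1), and $\varepsilon_N\to0$. If the subdomain contains $1$, however, then $(1-u)^2\le1-u\le h$ and the bound is negative. By Theorem 2(a), $U_N\ne\phi$ for every $N$. So (A2) cannot be dropped from Theorem 1, and strict positivity cannot be dropped from Corollary 1.

## 5 Conclusions

Suppose that the α parameters are bounded and vanish on subdomains of convexity. Then the piecewise αBB construction attains the convex envelope of a univariate $\mathcal C^2$ function at a finite level exactly when the function is convex near its contact set $S$. In that case every sufficiently fine partition attains it.

The condition holds for all functions with finitely many convex and concave segments, which gives the theorem of Gounaris and Floudas in the setting of their proof. The argument uses only a supporting line, the first-order condition at a minimum, and compactness of the domain. For functions that violate the condition, such as (7), no finite partition is exact.
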